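# The Four Superconducting Symmetry Classes and Their Level Statistics from a Single Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogoliubov–de Gennes Hamiltonians for spin-1/2 electrons on finitely many orbitals fall into four classes when time reversal and spin-rotation invariance are each either imposed exactly or not imposed. Altland and Zirnbauer identified these classes with the symmetric spaces $D$, $C$, $D$III and $C$I, and gave the joint density of levels for the corresponding zero-mean Gaussian ensembles. A short, self-contained proof of both statements is presented, valid for every number of orbitals. When the electron spinor is written as a quaternion, spin rotations act from the right and time reversal from the left, and the four spaces can be read off. The level densities then follow from one trace computation common to all classes, which gives a recursion for the moments. No normal form, Jacobian, root system or group integral is used. The large-size correlation functions of the Gaussian ensembles $C$ and $D$ are recovered as a corollary.

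## I. INTRODUCTION

Dyson's threefold way [1] is the model for a two-step argument in random-matrix theory. Symmetry first singles out a linear space of Hamiltonians. A Gaussian weight on that space then produces a law for the energy levels, whose repulsion exponents depend on the symmetry alone.

Altland and Zirnbauer [2] took both steps for quasiparticles in the presence of a superconductor. Their theorem concerns the Bogoliubov–de Gennes (BdG) Hamiltonians $\mathcal H$ of spin-1/2 electrons on $N$ orbitals. Time reversal and spin-rotation invariance may each be imposed or not, and there is no further constraint. The theorem has two parts.

**(a)** *In the four cases the matrices $i\mathcal H$ form the tangent spaces of ${\rm SO}(4N)$, ${\rm Sp}(2N)$, ${\rm SO}(4N)/{\rm U}(2N)$ and ${\rm Sp}(2N)/{\rm U}(N)$, as listed in Table 1. The spectrum consists of $n=4N/m$ pairs $\pm\omega_1,\dots,\pm\omega_n$, each repeated $m/2$ times, where $m=2$ in class $D$ and $m=4$ otherwise.*

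**(b)** *If $\mathcal H$ is drawn from its class with weight $\exp(-{\rm Tr}\,\mathcal H^2/2v^2)\,d\mathcal H$, where $d\mathcal H$ is Lebesgue measure and $v>0$, the unordered levels $\omega_\mu\ge0$ have the joint density*

$$
P(\omega)={\rm const}\times\prod_{\mu<\nu}|\omega_\mu^2-\omega_\nu^2|^\beta\prod_\mu|\omega_\mu|^\alpha\,e^{-m\omega_\mu^2/2v^2},\tag{1}
$$

*with $(\beta,\alpha)=(2,0),\,(2,2),\,(4,1),\,(1,1)$ for $D$, $C$, $D$III, $C$I.*

In Ref. [2] the degeneracy factor $m/2$ is absorbed into $v^2$.

Part (a) was originally obtained by block decompositions and changes of basis adapted to each class. Later treatments use Majorana operators [3,4], or work with general symmetry groups [5] and real division superalgebras [6]. The larger share of the labor lies in part (b). Its standard derivation quotes the polar integration formula for symmetric spaces [7] and the tables of root multiplicities. Edelman and Jeong [8] give a streamlined account of this route. Written out in full, it requires a normal form under the group of each class, the removal of the degenerate matrices, a count of the preimages of the polar map, and the determinant of its differential. Tridiagonal models [9] replace this by a matrix reduction followed by a different Jacobian. Matrix Brownian motion [10] replaces it by stochastic calculus for the eigenvalues.

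The proof given below dispenses with these steps. An odd power of a BdG Hamiltonian belongs to the same class, and so defines a polynomial vector field on that class. Its divergence is a trace that can be evaluated for all four classes at once. Integration by parts then fixes every moment of the levels, and the density (1) is seen to have the same moments. Apart from linear algebra and calculus, we use only Newton's theorem on symmetric polynomials and the uniqueness of Fourier transforms.

The ingredients have a history. Quaternions entered the subject with Dyson [1], and the two commuting ${\rm SU}(2)$ actions on a spinful fermion are familiar from the Hubbard model [11]. Our proof of (a) is a condensed combination of these ideas with the Majorana picture. The recursion is a loop equation, a standard tool for both matrix and eigenvalue integrals [12]. Prats Ferrer *et al.* [13] used such equations to compare Gaussian integrals over orthogonal and symplectic algebras. Closest in purpose are the collective-field method [14], which extracts a differential equation for a Jacobian from invariant variables, and the work of Bakry and Zani [15], who find spectral measures by applying the Laplacian to the characteristic polynomial. What we add is the uniform divergence formula (10) and the resulting proof of (b) by moments.

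Part (a) is proved in Sec. II and part (b) in Sec. III. The correlation functions are deduced in Sec. IV, and Sec. V comments on the scope of the argument.

## II. SYMMETRY CLASSIFICATION

A BdG Hamiltonian is a $4N\times4N$ matrix

$$
\mathcal H=\begin{pmatrix}h&\Delta\\-\Delta^*&-h^{\rm T}\end{pmatrix},\qquad h=h^\dagger,\quad\Delta=-\Delta^{\rm T}.\tag{2}
$$

Let the Pauli matrices act on the spin index. Spin-rotation invariance means that $\mathcal H$ commutes with the generators ${\rm diag}(\sigma_k,-\sigma_k^{\rm T})$, or equivalently with ${\rm diag}(u,u^*)$ for all $u\in{\rm SU}(2)$. Time-reversal invariance means that $\mathcal H=\tau\mathcal H^*\tau^{-1}$ with $\tau={\rm diag}(i\sigma_y,i\sigma_y)$. Equivalently, $i\mathcal H$ anticommutes with the antilinear map $\Psi\mapsto\tau\Psi^*$.

The matrix $i\mathcal H$, the rotations and the antilinear map all preserve the vectors of the form $\Psi=(\psi,\psi^*)$. These vectors make up a real space $V$ of dimension $4N$, which we parametrize by $\psi\in\mathbb C^{2N}$ and equip with the scalar product ${\rm Re}\,\phi^\dagger\psi$. On $V$ the matrix $i\mathcal H$ acts as the real-linear map

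$$
X\psi=i(h\psi+\Delta\psi^*).\tag{3}
$$

A real basis of $V$ is a complex basis of $\mathbb C^{4N}$. Hence $X$ has the same eigenvalues as $i\mathcal H$, and commutation relations may be checked on $V$. We write $X^t$ and ${\rm tr}$ for the transpose and trace of real-linear maps of $V$.

Now combine the two spin components on each orbital into the quaternion $\psi_\uparrow+\psi_\downarrow j$, so that $V=\mathbb H^N$. Since $jz=z^*j$ for complex $z$,

$$
\begin{aligned}
(\psi_\uparrow+\psi_\downarrow j)(a+bj)&=(a\psi_\uparrow-b^*\psi_\downarrow)+(b\psi_\uparrow+a^*\psi_\downarrow)j,\\
j\,(\psi_\uparrow+\psi_\downarrow j)&=-\psi_\downarrow^*+\psi_\uparrow^*j.
\end{aligned}\tag{4}
$$

For $|a|^2+|b|^2=1$ the first line is the general spin rotation. The second is $\psi\mapsto-i\sigma_y\psi^*$, which is time reversal up to an immaterial sign. Put

$$
R_e\psi=\psi e,\qquad T\psi=j\psi .
$$

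Then *spin is conserved if and only if $X$ commutes with all $R_e$, and time reversal holds if and only if $X$ anticommutes with $T$.* The maps $T,R_i,R_j,R_k$ are orthogonal and square to $-1$. The last three anticommute with one another and commute with $T$.

### A. Symmetry Class $D$

Every real-linear map of $V$ has the form $\psi\mapsto A\psi+B\psi^*$ for unique complex matrices $A,B$. Its transpose is $\psi\mapsto A^\dagger\psi+B^{\rm T}\psi^*$. The conditions on $h$ and $\Delta$ in (2) therefore say exactly that $X^t=-X$. With no symmetry imposed, $X$ ranges over ${\rm so}(4N)$.

### B. Symmetry Class $C$

A map of $\mathbb H^N$ commutes with all right multiplications precisely when it is left multiplication by an $N\times N$ quaternion matrix $Q$. Its transpose is multiplication by $Q^\dagger$. With spin conserved, $X$ thus ranges over the antihermitian quaternion matrices. These form the compact symplectic algebra, written ${\rm sp}(2N)$ in Ref. [2].

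### C. Symmetry Classes $D$III and $C$I

Since $T$ is orthogonal, squares to $-1$ and commutes with the $R_e$, the map $X\mapsto TXT^{-1}$ is an involutive automorphism of both algebras above. Time reversal selects its $-1$ eigenspace. By definition this is the tangent space of the symmetric space $G/K$, where the Lie algebra of $K$ is the $+1$ eigenspace.

In ${\rm so}(4N)$ the $+1$ eigenspace consists of the skew maps that are linear for the orthogonal complex structure $T$. This is ${\rm u}(2N)$. In ${\rm sp}(2N)$ it consists of the antihermitian $Q$ whose entries commute with $j$, that is, lie in $\mathbb R+\mathbb Rj\simeq\mathbb C$. This is ${\rm u}(N)$.

### D. Degeneracies

As $X$ is real and skew, the eigenvalues $\omega$ and $-\omega$ of $\mathcal H$ have equal multiplicity. Let $E\subset V$ be an eigenspace of $-X^2$ with eigenvalue $\omega^2>0$. On $E$ the map $X/\omega$ squares to $-1$, so $\dim E$ is even.

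If a symmetry is present, $E$ carries two anticommuting maps of square $-1$. They are $R_i$ and $R_j$ when spin is conserved, and $X/\omega$ and $T$ when time reversal holds. Then $E$ is a vector space over $\mathbb H$, and $\dim E$ is divisible by four. Because $\dim V=4N$, the kernel of $X$ inherits the same divisibility. This completes the proof of (a), which is summarized in Table 1.

| Class | time reversal | spin rotation | symmetric space | $m$ | $n$ |
|---|---|---|---|---|---|
| $D$ | no | no | ${\rm SO}(4N)$ | 2 | $2N$ |
| $C$ | no | yes | ${\rm Sp}(2N)$ | 4 | $N$ |
| $D$III | yes | no | ${\rm SO}(4N)/{\rm U}(2N)$ | 4 | $N$ |
| $C$I | yes | yes | ${\rm Sp}(2N)/{\rm U}(N)$ | 4 | $N$ |

*Table 1*

## III. RANDOM-MATRIX ENSEMBLES

Fix a class and let $\mathcal P$ be its space of maps $X$. The power sums

$$
p_r=\sum_{\mu=1}^n\omega_\mu^{2r}=\frac1m\,{\rm tr}\,(-X^2)^r,\qquad p_0=n,\tag{5}
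$$

are polynomials both in the levels and in the entries of $X$. By a change of the energy unit we may take $v^2=m$, so that the Gaussian weight is $e^{-p_1/2}$.

### A. The Trace

Let $\Gamma$ be the set $\{1\}$ for class $D$, $\{1,R_i,R_j,R_k\}$ for $C$, and $\{1,T\}$ for $D$III. For $C$I let it consist of the eight products of an element of the second set with one of the third. Put $\chi(g)=-1$ if $g$ contains the factor $T$, and $\chi(g)=+1$ otherwise. By Sec. II,

$$
\mathcal P=\{X:\ X^t=-X,\ \ gXg^{-1}=\chi(g)X\ \text{ for all } g\in\Gamma\}.
$$

Up to signs, $\Gamma$ is a group and $\chi$ is a character of it. Consequently

$$
\Pi(Y)=\frac1{2|\Gamma|}\sum_{g\in\Gamma}\chi(g)\,g\,(Y-Y^t)\,g^{-1}\tag{6}
$$

projects the space ${\rm End}\,V$ of all real-linear maps onto $\mathcal P$. Apart from normalization, this is the contraction rule of the diagrammatic expansion in Ref. [2], written in real form.

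The conditions defining $\mathcal P$ are inherited by odd powers. For each integer $l\ge0$ we thus have a vector field on $\mathcal P$,

$$
\xi_l(X)=X(-X^2)^l,
$$

whose derivative at $X$ is $L(Y)=(-1)^l\sum_{a+b=2l}X^aYX^b$. Here and below, $a$ and $b$ run over nonnegative integers. The divergence of $\xi_l$ is the trace of $L$ on $\mathcal P$, which equals the trace of $L\Pi$ on ${\rm End}\,V$.

Evaluation on matrix units shows that $Y\mapsto AYB$ has trace ${\rm tr}A\;{\rm tr}B$, and that $Y\mapsto AY^tB$ has trace ${\rm tr}(AB^t)$. Since $(g^{-1}X^b)^t=(-1)^bX^bg$, we obtain

$$
{\rm div}\,\xi_l=\frac{(-1)^l}{2|\Gamma|}\sum_{g\in\Gamma}\chi(g)\sum_{a+b=2l}\Big[{\rm tr}(X^ag)\,{\rm tr}(g^{-1}X^b)-(-1)^b\,{\rm tr}(X^agX^bg)\Big].\tag{7}
$$

For the first term in the bracket, we claim that

$$
{\rm tr}(X^ag)=0\quad\text{unless $g=1$ and $a$ is even.}\tag{8}
$$

If $g$ contains one of $R_i,R_j,R_k$, conjugation by another of the three fixes $X$ and reverses the sign of $g$, so the trace vanishes. If $g=T$ and $a\ge1$, then ${\rm tr}(X^aT)={\rm tr}(X^{a-1}TX)=-{\rm tr}(X^aT)$. In the remaining cases $X^ag$ is either $T$ or an odd power of $X$, and is skew. This proves (8).

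For the second term, moving $g$ past $X^b$ gives

$$
(-1)^b\,{\rm tr}(X^agX^bg)=(-\chi(g))^b\,g^2\;{\rm tr}X^{2l},\tag{9}
$$

where $g^2=\pm1$ is treated as a number. The sum of $(-\chi(g))^b$ over $0\le b\le2l$ is $1$ when $\chi(g)=+1$, and $2l+1$ when $\chi(g)=-1$. Let $s_\pm$ be the sum of $g^2$ over the elements with $\chi(g)=\pm1$. Then (7) becomes

$$
{\rm div}\,\xi_l=\frac{m^2}{2|\Gamma|}\sum_{a+b=l}p_ap_b+\frac{m}{2|\Gamma|}\big[(2l+1)s_--s_+\big]\,p_l.\tag{10}
$$

For $e=i,j,k$ we have $T^2=R_e^2=-1$ and $(TR_e)^2=+1$. The coefficients in (10) are therefore those of Table 2.

| Class | $\lvert\Gamma\rvert$ | $m$ | $s_+$ | $s_-$ | first coefficient | second coefficient | $(\beta,\alpha)$ |
|---|---|---|---|---|---|---|---|
| $D$ | 1 | 2 | $1$ | $0$ | 2 | $-1$ | $(2,0)$ |
| $C$ | 4 | 4 | $-2$ | $0$ | 2 | $+1$ | $(2,2)$ |
| $D$III | 2 | 4 | $1$ | $-1$ | 4 | $-2(l+1)$ | $(4,1)$ |
| $C$I | 8 | 4 | $-2$ | $2$ | 1 | $l+1$ | $(1,1)$ |

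*Table 2*

With the values in the last column, every row reads

$$
{\rm div}\,\xi_l=d_l,\qquad d_l:=\beta\sum_{a+b=l}p_ap_b+\big[2l+1+\alpha-\beta(l+1)\big]\,p_l.\tag{11}
$$

### B. Recursion for the Moments

By (5), the derivative of $p_r$ along $\xi_l$ is $2r\,p_{r+l}$. For a monomial $F$ in the symbols $p_1,p_2,\dots$, define $D_lF$ by the product rule and $D_lp_r=2r\,p_{r+l}$. The divergence of the rapidly decreasing field $Fe^{-p_1/2}\xi_l$ integrates to zero over $\mathcal P$. In terms of ensemble averages this says

$$
\langle p_{l+1}F\rangle=\langle d_lF+D_lF\rangle.\tag{12}
$$

Assign degree $r$ to $p_r$. Every nonconstant monomial can be written as $p_{l+1}F$, and the right-hand side of (12) has degree one less than the left. By induction, *the recursion (12), together with $\langle1\rangle=1$ and $p_0=n$, determines the average of every polynomial in the $p_r$.*

### C. Joint Distribution of the Levels

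We next check that the density (1) obeys the same recursion. Extend it evenly to $\mathbb R^n$, where it is proportional to $w\,e^{-p_1/2}$ with

$$
w(\omega)=\prod_{\mu<\nu}|\omega_\mu^2-\omega_\nu^2|^\beta\prod_\mu|\omega_\mu|^\alpha .
$$

Let $\eta_l$ be the vector field with components $\omega_\mu^{2l+1}$. The derivative of $p_r$ along $\eta_l$ is again $2r\,p_{r+l}$. Away from the hyperplanes where $w$ vanishes, logarithmic differentiation gives

$$
\frac{{\rm div}(w\,\eta_l)}{w}=(2l+1+\alpha)\,p_l+\beta\sum_{\mu\ne\nu}\frac{\omega_\mu^{2l+2}-\omega_\nu^{2l+2}}{\omega_\mu^2-\omega_\nu^2}.\tag{13}
$$

The quotient equals $\sum_{a+b=l}\omega_\mu^{2a}\omega_\nu^{2b}$, and its sum over $\mu\ne\nu$ is $\sum_{a+b=l}p_ap_b-(l+1)p_l$. Hence (13) is precisely $d_l$.

The function $w$ is the absolute value of a polynomial. It is therefore locally Lipschitz with polynomially bounded gradient, and the hyperplanes contribute nothing to an integration by parts. So the divergence of $Fe^{-p_1/2}w\,\eta_l$ integrates to zero over $\mathbb R^n$, which is (12) for the density (1).

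To finish, draw $X$ from the Gaussian ensemble, put its levels in uniformly random order, and give them independent fair signs. We now have two probability measures on $\mathbb R^n$: the law of this random vector, and the normalized measure $w\,e^{-p_1/2}d\omega$. Both satisfy (12), and both are invariant under permutations and sign changes of the coordinates.

Under either measure, the mean of a polynomial is unchanged if the polynomial is first averaged over those operations. The averaged polynomial is a symmetric polynomial in the $\omega_\mu^2$, and so, by Newton's theorem, a polynomial in the $p_r$. By Sec. III B the two measures have the same moments.

Moreover, $e^{c|\omega|}$ is integrable for both measures and every $c>0$. For the second this is evident, and for the first it holds because $|\omega|=\sqrt{p_1}$ is a Euclidean norm of the Gaussian vector $X$. Each Fourier transform is thus the sum of its moment series, and the measures coincide. Discarding the signs proves (b). ∎

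Dividing out the Gaussian, which is a positive function of the levels, shows that Lebesgue measure on $\mathcal P$ induces the measure ${\rm const}\times w(\omega)\,d\omega$ on the levels. The Jacobian factor of Ref. [2] is thus a consequence of the proof, and applies to any integrable weight that depends only on the spectrum.

## IV. SPECTRAL STATISTICS

The passage from (1) to the correlation functions is standard, and we include it for completeness. Choose units with $2v^2=m$. In classes $C$I and $D$III we have $\alpha=1$, and the variables $x_\mu=\omega_\mu^2$ have density proportional to $\prod_{\mu<\nu}|x_\mu-x_\nu|^\beta\prod_\mu e^{-x_\mu}$. These are the Laguerre orthogonal and symplectic ensembles.

For classes $C$ and $D$ we quote two classical facts [16], neither of which was used above.

(i) If $f_1,\dots,f_n$ are real orthonormal functions, the probability density $\det[f_a(\omega_\mu)]^2/n!$ has $r$-level correlation functions $\det[K(\omega_\mu,\omega_\nu)]_{\mu,\nu\le r}$, where $K(x,y)=\sum_af_a(x)f_a(y)$.

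(ii) Let $\varphi_a(x)\propto H_a(x)e^{-x^2/2}$ be the orthonormal Hermite functions on $\mathbb R$. Put $K_{2n}(x,y)=\sum_{a<2n}\varphi_a(x)\varphi_a(y)$ and $\delta=\pi/(2\sqrt n)$. As $n\to\infty$, the kernel $\delta K_{2n}(\delta x,\delta y)$ tends locally uniformly to $\sin\pi(x-y)/\pi(x-y)$.

For $\alpha=0$ or $2$, the function $\varphi_{2a+\alpha/2}(\omega)$ is $\omega^{\alpha/2}e^{-\omega^2/2}$ times a polynomial of degree $a$ in $\omega^2$. By Vandermonde's formula, (1) with $\beta=2$ is then proportional to $\det[\varphi_{2a+\alpha/2}(\omega_\mu)]^2$, where $0\le a<n$. The functions $\sqrt2\,\varphi_{2a+\alpha/2}$ are orthonormal on the half-line, and by parity their kernel is $K_{2n}(x,y)\pm K_{2n}(x,-y)$. The upper sign belongs to $D$ and the lower to $C$.

With energies measured in units of $\delta$, the correlation functions of the positive levels therefore converge, as $N\to\infty$, to

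$$
R_r(\omega_1,\dots,\omega_r)=\det\left[\frac{\sin\pi(\omega_\mu-\omega_\nu)}{\pi(\omega_\mu-\omega_\nu)}\pm\frac{\sin\pi(\omega_\mu+\omega_\nu)}{\pi(\omega_\mu+\omega_\nu)}\right]_{\mu,\nu=1}^r.\tag{14}
$$

These are the correlations of a free Fermi gas with a Neumann or Dirichlet wall, as found in Ref. [2]. In particular the mean density is $1\pm\sin(2\pi\omega)/2\pi\omega$.

## V. CONCLUSIONS

We have derived the four symmetry classes and their Gaussian level densities, for every $N$, from the multiplication rules (4). The two sides of quaternion multiplication identify the symmetric spaces. The same rules give the number of symmetry operations, the signs of their squares and the degeneracy of the levels, and these data fix $\alpha$ and $\beta$ through the single trace (10). The comparison with (1) involves only averages of polynomials. For this reason eigenvectors never have to be parametrized, and degenerate spectra need no separate treatment. Even the existence of a joint density is an outcome of the argument.

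Two other topics of Ref. [2] lie outside the theorem and are not treated here. One is the physics of Andreev quantum dots, including the dynamical justification of the ensembles, the crossovers between classes and the conductance. The other is the conjecture that the ten known classes exhaust the possibilities. As a classification of symmetry classes, that was established by Heinzner, Huckleberry and Zirnbauer [5].

## REFERENCES

[1] F. J. Dyson, J. Math. Phys. **3**, 1199 (1962).

[2] A. Altland and M. R. Zirnbauer, Phys. Rev. B **55**, 1142 (1997); arXiv:cond-mat/9602137.

[3] C. W. J. Beenakker, Rev. Mod. Phys. **87**, 1037 (2015); arXiv:1407.2131.

[4] M. R. Zirnbauer, *Symmetry classes*, arXiv:1001.0722; R. Kennedy and M. R. Zirnbauer, Commun. Math. Phys. **342**, 909 (2016).

[5] P. Heinzner, A. Huckleberry and M. R. Zirnbauer, Commun. Math. Phys. **257**, 725 (2005); arXiv:math-ph/0411040.

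[6] D. S. Freed and G. W. Moore, Ann. Henri Poincaré **14**, 1927 (2013); J. C. Baez, *The tenfold way*, arXiv:2011.14234; L. Stehouwer, *Free phases of Majorana fermions: Tenfold ways compared*, arXiv:2507.08694.

[7] S. Helgason, *Groups and Geometric Analysis* (Academic Press, 1984), Chap. I.

[8] A. Edelman and S. Jeong, *On the Cartan decomposition for classical random matrix ensembles*, arXiv:2011.08087.

[9] I. Dumitriu and A. Edelman, *Matrix models for beta ensembles*, arXiv:math-ph/0206043; I. Dumitriu and P. J. Forrester, J. Math. Phys. **51**, 093302 (2010).

[10] M. Katori and H. Tanemura, *Symmetry of matrix-valued stochastic processes and noncolliding diffusion particle systems*, arXiv:math-ph/0402061.

[11] I. Affleck, Z. Zou, T. Hsu and P. W. Anderson, Phys. Rev. B **38**, 745 (1988).

[12] P. Di Francesco, P. Ginsparg and J. Zinn-Justin, *2D gravity and random matrices*, arXiv:hep-th/9306153, Sec. 2.8; N. S. Witte and P. J. Forrester, *Moments of the Gaussian β ensembles and the large-N expansion of the densities*, arXiv:1310.8498.

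[13] A. Prats Ferrer, B. Eynard, P. Di Francesco and J.-B. Zuber, *Correlation functions of Harish-Chandra integrals over the orthogonal and the symplectic groups*, arXiv:math-ph/0610049.

[14] A. Jevicki and B. Sakita, Nucl. Phys. B **165**, 511 (1980); M. Masuku and J. P. Rodrigues, *How universal is the Wigner distribution?*, arXiv:1107.3681.

[15] D. Bakry and M. Zani, *Random symmetric matrices on Clifford algebras*, arXiv:1312.6291.

[16] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004), Chaps. 5 and 6; G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010), Chap. 3.
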